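# Speed Limits for Acyclic Networks of Interactive Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Garcia proposed to accelerate simulated annealing by adding to the objective a multiple of the density of a second diffusion. We determine how far this idea can go when $N$ diffusions interact along an acyclic network, with constant couplings, exact densities and at most logarithmic cooling. The objective is a smooth multimodal function on the $n$-dimensional torus, with finitely many local minimizers and a unique, nondegenerate global one. For $n\ge3$, the last process of every such network fails at time $t$ with probability at least $\exp(-C(\log t)^{(1+n/2)^{N-1}})$. A chain in which each process is *attracted* by its predecessor attains this order. For $n=2$ the bounds match up to a factor $\log\log t$ in the exponent. We also study *repulsion* by constant-temperature diffusions, when the last process has a nonincreasing schedule. The original scheme then has a strictly smaller optimal convergence exponent than standard annealing. We find the exact supremum of this exponent over repulsive networks of given strength, and show that two layers of auxiliary processes suffice to approach it.

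**Keywords** Diffusions · Simulated annealing · Lower bounds · Parallel computing

## 1 Introduction

A gradient diffusion with temperature $c/\log t$ concentrates on the global minimizers of its potential when $c$ exceeds the depth of the deepest non-global well (see [1–3]). The probability of missing the optimum then decays like a power of $t$ (see [4, 5], and [6] for the optimal power on finite spaces). To improve on this, Sun and Garcia [7] let the annealing process be repelled by the density of a faster diffusion held at constant temperature. They closed with two questions. How does the gain depend on the number of interacting processes? And would an attractive potential help?

In this paper, we answer both questions for acyclic networks on the $n$-dimensional torus, under Assumption 2.1 below and with at most logarithmic cooling. Let $p(t)$ be the failure probability. For $n\ge3$, the largest possible order of $\log(1/p(t))$ with $N$ processes is

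$$(\log t)^{(1+n/2)^{N-1}}.$$

No choice of constant couplings, time scales or reheating does better. An attractive chain attains this order, and it needs no information on the objective beyond what standard annealing needs. Repulsion by constant-temperature processes behaves differently. Among nonincreasing schedules, the scheme of [7] has a strictly smaller optimal exponent than standard annealing, and adding independent auxiliary processes does not change this. Auxiliary processes arranged in two layers do help, and we compute the limit of what repulsive networks can achieve.

Our results are related to methods that transform the objective. Azencott [8] observed that a concave distortion improves the optimal exponent on a finite space (see also [9, 10]). The final step of our comparison with standard annealing is his observation in reverse. Repulsion is used to shorten exit times in [11], and density-dependent noise is studied in [12]. Faster rates are available outside the present model, by exchanging or storing states according to their objective values [13, 14] or by adding a transport field [15]. For the interaction of [7], we know of no earlier lower bound and no earlier superpolynomial rate.

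The paper is organized as follows. Section 2 defines the networks. In Sect. 3 we prove the lower bound, and in Sect. 4 we show that the attractive chain attains it. Repulsive networks are treated in Sect. 5. Section 6 illustrates the formulas, and Sect. 7 concludes.

## 2 Framework

Consider the problem $\min\{U(x):x\in\mathbb T^n\}$, where $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Compactness replaces the growth conditions of [7]. The following is assumed throughout.

**Assumption 2.1** *The function $U$ is smooth and has finitely many local minimizers $x_*,x_1,\dots,x_m$, with $m\ge1$. Moreover $U(x_*)=0$, the Hessian $\nabla^2U(x_*)$ is positive definite, and $y_l:=U(x_l)>M$ for all $l$, where $M>0$ is a fixed margin.*

Let $z_l$ be the infimum, over paths from $x_l$ to $x_*$, of the maximum of $U$ on the path. The local minimizers are strict, so $z_l>y_l$. The critical depth is $c_*:=\max_l(z_l-y_l)$. We also set

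$$a:=1+\frac n2,\qquad \kappa:=(2\pi)^{-n/2}\sqrt{\det\nabla^2U(x_*)}.$$

The letter $C$ denotes constants that may change from line to line.

### 2.1 Networks of Interactive Diffusions

A *network* consists of processes $X_1,\dots,X_N$, with densities $V_1,\dots,V_N$, such that

$$dX_j=-\frac1{\epsilon_j^{2}}\nabla U_j(t,X_j)\,dt+\frac1{\epsilon_j}\sqrt{2T_j(t)}\,dW_j,\qquad U_j:=U+\sum_{i<j}k_{ji}V_i .$$

The couplings $k_{ji}$ are real constants, positive for repulsion and negative for attraction. The time scales satisfy $\epsilon_j>0$ and $\epsilon_N=1$. The temperatures are smooth and *admissible*, meaning that $\inf_{t\ge0}T_j(t)\log(t+2)>0$. The initial densities are smooth and positive. The Fokker–Planck equations

$$\epsilon_j^2\,\partial_tV_j=T_j\Delta V_j+\nabla\cdot(V_j\nabla U_j)\tag{1}$$

are linear when solved in order, so they have unique smooth positive solutions. The output is $X_N$, and the *failure probability* is

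$$p(t):=P\big(U(X_N(t))>M\big).$$

The scheme of [7] is the case $N=2$ with $k_{21}>0$ and $T_1$ constant. Its limit $\epsilon_1\downarrow0$ corresponds to starting $V_1$ at the Gibbs density. As in [7], the densities enter the drift exactly.

## 3 Lower Bound on the Failure Probability

In this section, we first limit how sharply each density can concentrate. We then bound the cost of escaping from a potential built out of such densities, however it moves in time.

### 3.1 Regularity of the Densities

**Lemma 3.1** *Let $b\ge2$, and suppose that $T_1,\dots,T_j\ge1/b$ on $[0,t]$. Define $\rho_0=1$ and $\rho_i^2=b\rho_{i-1}^{n+2}$. Then, on $[0,t]$ and for every integer $q\ge0$,*

$$\|\nabla^qV_j\|_2\le C_q\rho_j^{q+n/2},\qquad\|\nabla^qV_j\|_\infty\le C_q\rho_j^{q+n}.$$

*The constants do not depend on $t$, $b$, the temperatures or the time scales.*

*Proof* We use induction on $j$ and a frequency splitting that goes back to Nash [16]. Write $V=V_j$, $\rho=\rho_j$, $\Phi=U_j/T_j$ and $\nu=T_j/\epsilon_j^2$, so that $\partial_tV=\nu[\Delta V+\nabla\cdot(V\nabla\Phi)]$. The $\rho_i$ increase. Hence the induction hypothesis gives, for $i\ge2$,

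$$\|\nabla^i\Phi\|_\infty\le C_ib\rho_{j-1}^{i+n}=C_i\rho^2\rho_{j-1}^{i-2}\le C_i\rho^i.$$

Differentiate the equation $i$ times and pair it with $\nabla^iV$. The only term containing a first derivative of $\Phi$ is

$$\frac12\int\nabla\Phi\cdot\nabla|\nabla^iV|^2=-\frac12\int\Delta\Phi\,|\nabla^iV|^2.$$

Therefore

$$\frac d{dt}\|\nabla^iV\|_2^2\le\nu\Big(-2\|\nabla^{i+1}V\|_2^2+C\sum_{l=0}^i\rho^{l+2}\|\nabla^{i-l}V\|_2\|\nabla^iV\|_2\Big).$$

For $\xi\in2\pi\mathbb Z^n$ put $\Lambda(\xi)=\sum_{i=0}^q(|\xi|/\rho)^{2i}$, and let

$$S:=\sum_{i=0}^q\rho^{-2i}\|\nabla^iV\|_2^2=\sum_\xi\Lambda(\xi)|\hat V(\xi)|^2.$$

Then $S'\le\nu\sum_\xi(C\rho^2-2|\xi|^2)\Lambda|\hat V|^2$. The bracket is at most $-\rho^2$, except at $O(\rho^n)$ frequencies. At those, $\Lambda\le C$ and $|\hat V|\le1$. Thus $S'\le\nu\rho^2(C\rho^n-S)$, and so $S\le\max\{S(0),C\rho^n\}$. This proves the first bound. For $q>i+n/2$, the Cauchy–Schwarz inequality gives the second:

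$$\|\nabla^iV\|_\infty\le S^{1/2}\Big(\sum_\xi|\xi|^{2i}/\Lambda(\xi)\Big)^{1/2}\le C\rho^{n/2}\rho^{i+n/2}.\qquad\square$$

### 3.2 Cost of Escape

**Theorem 3.1** *Let $t\ge1$ and $b\ge2$, and suppose that all temperatures are at least $1/b$ on $[0,t]$. Then*

$$\log\frac1{p(t)}\le\begin{cases}C\,b^{a^{N-1}},&n\ge3,\\ C\,b^{a^{N-1}}\log b,&n=2,\end{cases}$$

*where $C$ depends only on $U$, $M$, $N$, the couplings and the initial densities. In particular, for $n\ge3$, every network satisfies $p(t)\ge\exp(-C'(\log t)^{a^{N-1}})$ for some $C'$ and all $t\ge2$.*

*Proof* Put $\rho=\rho_{N-1}$. The recursion gives $b\rho_i^n=(b\rho_{i-1}^n)^a$, so $b\rho^n=b^{a^{N-1}}$. By Lemma 3.1,

$$\|\nabla U_N\|_\infty\le C\rho^{n+1},\qquad\|\nabla U_N\|_2\le C\rho^{a}\qquad\text{on }[0,t].\tag{2}$$

We compare $X_N$ with a process that runs away in a random direction. For $0\le r\le1$ define the speed

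$$v(r):=\rho^a\min\{\rho,1/r\}^{n/2}\ge1 .$$

Let $t_0=t-\int_0^1dr/v(r)\ge0$, and let $r(s)$ solve $\dot r=v(r)$ with $r(t_0)=0$. Then $r(t)=1$. Take $Y(t_0)$ with density $V_N(t_0,\cdot)$, a vector $\omega$ uniform on $[0,1]^n$, and a Brownian motion $W$, all independent. Set

$$Y(s)=Y(t_0)+r(s)\,\omega+\int_{t_0}^s\sqrt{2T_N}\,dW\pmod{\mathbb Z^n}.$$

The density of $Y(s)$ is at most $r(s)^{-n}$, and $Y(t)$ is uniform. By (2),

$$E|\nabla U_N(s,Y(s))|^2\le C\min\{\rho^{2n+2},\rho^{n+2}r(s)^{-n}\}=Cv(r(s))^2.$$

Let $\mathcal H$ be the relative entropy of the law of $Y(t)$ with respect to that of $X_N(t)$. Apply Girsanov's theorem on $[t_0,t]$ for each fixed $\omega$. Relative entropy is convex and does not increase when we pass to the terminal point. Hence

$$\mathcal H\le E\int_{t_0}^t\frac{|\dot r\,\omega+\nabla U_N(s,Y(s))|^2}{4T_N(s)}\,ds\le Cb\int_{t_0}^tv(r(s))^2ds=Cb\int_0^1v(r)\,dr.$$

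The last integral equals $\rho^n+\rho^a\int_{1/\rho}^1r^{-n/2}dr$. It is $O(\rho^n)$ for $n\ge3$, and $O(\rho^2\log b)$ for $n=2$.

Finally, the set $A=\{U>M\}$ has volume $|A|>0$. Restricting both laws to the partition $\{A,A^c\}$ gives $\mathcal H\ge|A|\log(1/p(t))-\log2$. $\square$

### 3.3 Discussion

The proof does not require any process to be near equilibrium. The temperatures may oscillate, and the auxiliary processes may be arbitrarily fast. The random direction is what makes the estimate sharp. Using only the first inequality in (2) would give $b\rho^{n+1}$ instead of $b\rho^n$.

## 4 Global Asymptotic Behavior

In this section, we show that Theorem 3.1 is attained. Each process in a chain anneals in a potential that moves with its predecessor. We therefore need a notion of slow variation that passes from a potential to the resulting density, with no loss in the cooling constant.

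### 4.1 Tracking a Moving Gibbs Density

For a continuous function $F$ on $\mathbb T^n$, define its depth by

$$D(F):=\sup_x\Big\{\inf_\gamma\max_\gamma F-F(x)\Big\},$$

where $\gamma$ ranges over paths from $x$ to $x_*$. Clearly $|D(F)-D(\tilde F)|\le2\|F-\tilde F\|_\infty$. Part (i) below is the spectral gap estimate of [3]. We include a proof because we need it uniformly in the potential.

**Lemma 4.1** (i) *If $\pi=e^{-\Phi}$ is a smooth probability density, then for all smooth $\varphi$,*

$$\operatorname{Var}_\pi\varphi\le C_n(1+\|\nabla\Phi\|_\infty)^{3n}e^{D(\Phi)}\int|\nabla\varphi|^2\pi .$$

(ii) *If $f$ is continuous and nondecreasing, then $D(f(U))\le\max_l[f(z_l)-f(y_l)]$.*

*Proof* (i) Cover the torus by $J\le Cr^{-n}$ open balls of radius $r=1/(10+10\|\nabla\Phi\|_\infty)$, and fix one of them, $B_*$, that contains $x_*$. Let $B$ be a ball of the cover, with center $x$. A nearly optimal path from $x$ to $x_*$ yields distinct balls $B=B_1,\dots,B_s=B_*$ such that consecutive balls intersect and $\Phi\le\Phi(x)+D(\Phi)+1$ on each tripled ball $3B_i$.

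Write $\varphi_B$ for the Lebesgue average over $B$, and decompose

$$\varphi-\varphi_{B_*}=(\varphi-\varphi_{B_1})+\sum_{i<s}(\varphi_{B_i}-\varphi_{B_{i+1}}).$$

We have $B_i\cup B_{i+1}\subset3B_i$. By the Poincaré inequality on $3B_i$, each term has squared $L^2(B)$ norm at most $Ce^{\Phi(x)+D(\Phi)}\int|\nabla\varphi|^2\pi$. Thus $\int_B|\varphi-\varphi_{B_*}|^2\pi\le CJ^2e^{D(\Phi)}\int|\nabla\varphi|^2\pi$. Now sum over $B$.

(ii) For $\eta>0$, the component of $\{U<U(x)+\eta\}$ containing $x$ contains a local minimizer of value at most $U(x)$. If this is $x_*$, then $x$ is joined to $x_*$ below level $U(x)+\eta$. If it is $x_l$, then $y_l\le U(x)$, and $x$ is joined to $x_*$ below level $\max\{U(x),z_l\}+\eta$. Apply $f$ and let $\eta\downarrow0$. $\square$

We call a smooth function $F(t,x)$ *slow* if

$$\int_1^\infty t^\theta\|\partial_tF(t,\cdot)\|_\infty^2\,dt<\infty\qquad\text{for every }\theta<1.$$

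The moment estimates in the next proof follow the method of [17] (see [18] for time-dependent energies). Part (iii) is what allows us to iterate.

**Lemma 4.2** *Suppose that process $j$ of a network has $\epsilon_j=1$ and $T_j=c/\log(t+2)$. Suppose also that $U_j$ is slow and $\limsup_{t\to\infty}D(U_j(t,\cdot))<c$. Let $\pi_t$ be the probability density proportional to $e^{-U_j/T_j}$. Then:*

(i) *$\|V_j-\pi_t\|_\infty=O(t^{-\delta})$ for some $\delta>0$;*

(ii) *$\log P(X_j(t)\in A)\sim\log\pi_t(A)$ whenever $|A|>0$ and $\pi_t(A)\to0$;*

(iii) *$V_j$ is slow.*

*Proof* Write $T=T_j$, $\pi_t=e^{-\Phi}$, $h=V_j/\pi_t$ and $\mu(t)=\|\partial_t\Phi\|_\infty$. Since $\int\pi_t\,\partial_t\Phi=0$, we have $\mu\le2\|\partial_t(U_j/T)\|_\infty$. So $\Phi$ is slow.

By Lemma 3.1 and (1), each spatial $C^q$ norm of $U_j$, $V_j$ and $\partial_tV_j$ is bounded by a power of $\log t$. The same holds for $\pi_t$, because $\pi_t\le C(1+\|\nabla\Phi\|_\infty)^n$. We shall combine these bounds with the standard interpolation inequality

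$$\|F\|_\infty\le C_q\big(r^{-n}\|F\|_1+r^q\|F\|_{C^q}\big),\qquad0<r\le1.\tag{3}$$

Let $L=T(\Delta-\nabla\Phi\cdot\nabla)$ and $\mathcal E(\varphi)=T\int|\nabla\varphi|^2\pi_t$. By Lemma 4.1(i), there is $\sigma\in(0,1)$ such that the spectral gap of $L$ in $L^2(\pi_t)$ is at least $\lambda:=t^{-\sigma}$ for large $t$. Note that $\mu^2/\lambda$ is integrable at infinity.

Equation (1) reads $\partial_tV_j=\pi_tLh$, that is, $\partial_th=Lh+h\,\partial_t\Phi$. For real $q\notin[0,1]$, the moment $I_q=\int h^q\pi_t$ therefore satisfies

$$I_q'=-\frac{4(q-1)}q\,\mathcal E(h^{q/2})+(q-1)\int h^q\,\partial_t\Phi\,\pi_t .\tag{4}$$

(i) Put $w=I_2-1=\operatorname{Var}_{\pi_t}h$. Since $\partial_t\Phi$ has mean zero, (4) gives

$$w'\le-2\lambda w+\mu w+2\mu\sqrt w\le-\lambda w+\frac{2\mu^2}\lambda(1+w).$$

So $w$ is bounded. For $0<\theta<1-\sigma$ and large $t$, it follows that $(t^\theta w)'\le Ct^{\theta+\sigma}\mu^2$, which is integrable. Hence $\|V_j-\pi_t\|_1\le\sqrt w=O(t^{-\theta/2})$. Now apply (3) with $q=1$ and $r=t^{-\theta/(2n+2)}$.

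(ii) As $w\to0$, eventually $\pi_t(\frac12\le h\le2)\ge\frac12$. Then $\int h^{q/2}\pi_t\le2^{|q|/2}+(2\operatorname{Var}h^{q/2})^{1/2}$, so $I_q\le5\operatorname{Var}h^{q/2}+2^{|q|+1}$. By (4), there are positive constants $c_q,C_q$ with

$$I_q'\le-2c_q\lambda(I_q-C_q)+|q-1|\mu I_q\le-c_q\lambda(I_q-2C_q)+C\frac{\mu^2}\lambda I_q .$$

Thus each $I_q$ is bounded. For $q>1$, Hölder's inequality gives

$$I_{-q}^{-1/q}\,\pi_t(A)^{1+1/q}\le P(X_j(t)\in A)\le I_q^{1/q}\,\pi_t(A)^{1-1/q}.$$

Take logarithms, let $t\to\infty$, and then let $q\to\infty$.

(iii) In this step, unmarked norms are those of $L^2(\pi_t)$. We have $\mathcal E(h)\le\|h\|\,\|Lh\|$ and $\lambda\mathcal E(h)\le\|Lh\|^2$. Since $T'\le0$ and $\|h\|$ is bounded,

$$\frac d{dt}\mathcal E(h)\le-2\int Lh\,(Lh+h\,\partial_t\Phi)\,\pi_t+\mu\,\mathcal E(h)\le-\|Lh\|^2+C\mu^2.$$

For $0<\theta<1$ and large $t$, we obtain

$$\frac d{dt}\big(t^\theta\mathcal E(h)\big)\le-\frac12t^\theta\|Lh\|^2+Ct^\theta\mu^2 .$$

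Hence $\int^\infty t^\theta\|Lh\|^2dt<\infty$ for all $\theta<1$. Moreover $\|\partial_tV_j\|_1\le\|Lh\|$. Applying (3) with $r=t^{-\eta}$ and $q\ge2/\eta$ gives

$$\|\partial_tV_j\|_\infty\le Ct^{n\eta}\|Lh\|+O(1/t).$$

As $\eta>0$ is arbitrary, $V_j$ is slow. $\square$

### 4.2 The Attractive Chain

We first study the chain at equilibrium. Fix $k>0$. For an inverse temperature $\beta$, define probability densities $\bar V_1\propto e^{-\beta U}$ and $\bar V_{j+1}\propto e^{-\beta(U-k\bar V_j)}$. Put $P_j=\bar V_j(x_*)$ and $w_j=k\beta P_j$. Then $\bar V_j=P_je^{-\psi_j(U)}$, where

$$\psi_1(u)=\beta u,\qquad\psi_{j+1}(u)=\beta u+w_j\big(1-e^{-\psi_j(u)}\big).\tag{5}$$

Each $\psi_j$ is concave and increasing on $[0,\infty)$, with $\psi_j(0)=0$ and $\psi_j(u)\ge\beta u$.

**Lemma 4.3** *As $\beta\to\infty$, we have $w_j\sim(\kappa k\beta^a)^{a^{j-1}}$.*

*Proof* Let $s_j=\psi_j'(0)$, so that $s_1=\beta$ and $s_{j+1}=\beta+w_js_j$. Laplace's method gives $\int e^{-sU}\sim(\kappa s^{n/2})^{-1}$ as $s\to\infty$. We show by induction that $s_j$ grows at most polynomially in $\beta$, and that

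$$P_j\sim\kappa s_j^{n/2},\qquad\psi_j(z/s_j)\to z\quad\text{for each }z>0.\tag{6}$$

This is clear for $j=1$. If it holds for $j$, then $w_j/\beta\to\infty$, and $s_{j+1}\sim w_js_j$ grows polynomially. Fix $z>0$ and $0<\zeta<(1-e^{-z})/z$. By (5) and (6), $\psi_{j+1}(z/s_j)\ge\zeta zs_{j+1}/s_j$ for large $\beta$. Concavity and monotonicity then give

$$\zeta s_{j+1}\min\{u,z/s_j\}\le\psi_{j+1}(u)\le s_{j+1}u .$$

Consequently,

$$\int e^{-s_{j+1}U}\le\frac1{P_{j+1}}\le\int e^{-\zeta s_{j+1}U}+e^{-\zeta zw_j}.$$

The last term is smaller than every power of $\beta$. Taking $z$ small and $\zeta$ close to $1$ in these two displays proves (6) for $j+1$.

Finally, $w_1\sim\kappa k\beta^a$ and $w_{j+1}/w_j\sim(s_{j+1}/s_j)^{n/2}\sim w_j^{n/2}$. So $w_{j+1}\sim w_j^a$. $\square$

**Theorem 4.1** *Let $n\ge1$, $N\ge2$, $k>0$ and $c>c_*$. Consider the chain with $U_1=U$ and $U_{j+1}=U-kV_j$, in which every process has $\epsilon_j=1$ and $T_j=c/\log(t+2)$. Then, as $t\to\infty$,*

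$$\log\frac1{p(t)}\sim(\kappa k)^{a^{N-2}}\Big(\frac{\log t}c\Big)^{a^{N-1}}.$$

*Proof* Take $\beta=\log(t+2)/c$ in the definition of $\bar V_j$. We show by induction that Lemma 4.2 applies to process $j$, and that its Gibbs density satisfies

$$\pi_t=\bar V_j\,\big(1+O(t^{-\delta_j})\big)\quad\text{uniformly, for some }\delta_j>0.\tag{7}$$

For $j=1$ this holds because $D(U)\le c_*$. Suppose it holds for $j$. By Lemma 4.2(iii), $U_{j+1}$ is slow. By Lemma 4.2(i), (7) and the polynomial growth of $P_j$ in $\beta$, there is $\delta>0$ with

$$\|U_{j+1}-(U-k\bar V_j)\|_\infty=O(t^{-\delta}).$$

This gives (7) for $j+1$. Also, $U-k\bar V_j$ is an increasing function of $U$, so Lemma 4.1(ii) yields

$$D(U-k\bar V_j)\le c_*+kP_je^{-\beta M}=c_*+o(1).$$

Hence $\limsup D(U_{j+1})<c$, and the induction is complete.

By (5), $\psi_N(U)\sim w_{N-1}$ uniformly on $\{U>M\}$, while $\log P_N=O(\log\beta)$. Therefore $\log\int_{\{U>M\}}\bar V_N\sim-w_{N-1}$. The result follows from (7), Lemma 4.2(ii) and Lemma 4.3. $\square$

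## 5 Speed of Convergence Under Repulsion

We now return to the type of interaction used in [7]. A network is *repulsive* if all $k_{ji}\ge0$ and $T_1,\dots,T_{N-1}$ are constant. Its *strength* is $\sum_ik_{Ni}$, the total mass of the potential added to the objective of $X_N$. Couplings between auxiliary processes are not counted. Define

$$\alpha(T_N):=\liminf_{t\to\infty}\frac{\log(1/p(t))}{\log t},\qquad\alpha_{\rm opt}:=\sup_{T_N}\alpha(T_N),$$

where the supremum is over admissible nonincreasing schedules.

### 5.1 The Limiting Objective

**Lemma 5.1** *In a repulsive network there is a smooth function $f$ on $[0,\max U]$ such that $U_N-f(U)$ and $\partial_tU_N$ tend to zero exponentially fast in every $C^q$ norm. Moreover $f(u)\ge u$, and $\int(f(U)-U)\,dx$ equals the strength.*

*Proof* For $j<N$, define recursively $U_j^\infty=U+\sum_{i<j}k_{ji}V_i^\infty$ and the probability density $V_j^\infty\propto e^{-U_j^\infty/T_j}$. These are smooth functions of $U$. Define $f$ by $f(U)=U+\sum_ik_{Ni}V_i^\infty$.

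By Lemma 3.1, each $V_j$ with $j<N$ is bounded in every $C^q$, uniformly in time. Suppose that $U_j\to U_j^\infty$ exponentially fast, and put $h=V_j/V_j^\infty$. Then

$$\epsilon_j^2\frac d{dt}\int(h-1)^2V_j^\infty=-2T_j\int|\nabla h|^2V_j^\infty-2\int V_j\nabla h\cdot\nabla(U_j-U_j^\infty).$$

The last term is exponentially small. The Poincaré inequality gives exponential convergence of $V_j$ in $L^2$, and interpolation gives it in every $C^q$. By (1), $\partial_tV_j$ also decays exponentially. Induction on $j$ finishes the proof. $\square$

Let $\Gamma(f):=\min_{u\ge M}f(u)-\min f$ be the gap of the limiting objective. Suppose that $\Gamma(f)>0$, and take $T_N=c/\log(t+2)$ with $c>D(f(U))$. Then Lemma 4.2 applies, and $\pi_t(U>M)\le t^{-\Gamma(f)/c+o(1)}$. Hence

$$\alpha(T_N)\ge\Gamma(f)/c .\tag{8}$$

The next lemma gives converse inequalities. They are analogues of the finite-state conditions in [6, 19].

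**Lemma 5.2** *In a repulsive network, let $T_N$ be admissible and nonincreasing, and let $0<\alpha<\alpha(T_N)$. Then $d:=\limsup T_N(t)\log t$ is positive and finite, and*

$$\Gamma(f)\ge\alpha d,\qquad f(u)\ge f(z_l)-d\quad\text{for all $l$ and all }u\in[y_l,z_l].\tag{9}$$

*Proof* Write $T=T_N$, $\mathcal AQ=T\Delta Q+\nabla\cdot(Q\nabla U_N)$ and $e(t)=\int_t^\infty\|\partial_sU_N\|_\infty ds$. For $t\ge s$ set

$$F_s(t,x)=U_N(t,x)-e(t)+2e(s).$$

Then $F_s$ is nondecreasing in $t$, and $f(U)\le F_s\le f(U)+2e(s)$. For a constant $w$, the function $Q_{s,w}=\exp(-(F_s-w)/T)$ satisfies $\mathcal AQ_{s,w}=0$. Wherever $f(U)\ge w$, it is at most $1$ and nonincreasing in $t$.

Take first $w=\min f$. Then $Q_{s,w}$ is a subsolution of (1), so the comparison principle gives

$$V_N(t,\cdot)\ge\big(\min V_N(s,\cdot)\big)\,Q_{s,w}(t,\cdot),\qquad t\ge s.\tag{10}$$

Fix $\eta>0$, and choose $s$ with $2e(s)<\eta$. Integrate (10) over the nonempty open set $\{U>M,\ f(U)<w+\Gamma(f)+\eta\}$. For large $t$ we get

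$$t^{-\alpha}\ge p(t)\ge C^{-1}\exp\big(-(\Gamma(f)+2\eta)/T(t)\big).$$

Hence $T\to0$ and $\alpha d\le\Gamma(f)$. Admissibility gives $d>0$. Together with (10), it also gives a constant $C_1$ such that $V_N\ge t^{-C_1}$ for large $t$.

Suppose now that the second inequality in (9) fails at some $u$. Choose $v\in(u,z_l)$ with $f(v)-f(u)>d$. Let $O$ be the component of $\{U<v\}$ containing $x_l$. It does not contain $x_*$. The minimum of $U$ on $O$ is thus a non-global local minimum, so $U>M$ on $O$. Put $w=\min_{\bar O}f(U)$. Since $U$ takes the value $u$ on $O$, we have $w\le f(u)$.

Fix $d'$ with $d<d'<f(v)-w$. The set $\{x\in\bar O:f(U)\le w+d'\}$ is a compact subset of $O$. Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near this set. Then $Q=\chi Q_{s,w}$ satisfies $\partial_tQ\le0$. For some $\delta>0$, all large $s$ and all $t\ge s$,

$$|\mathcal AQ|=Q_{s,w}\,|T\Delta\chi-\nabla U_N\cdot\nabla\chi|\le Ce^{-d'/T}\le Ct^{-1-\delta}.$$

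At time $s$ we have $Q\le s^{C_1}V_N$. By comparison, $Q-s^{C_1}V_N$ stays below the solution of $\partial_tZ=\mathcal AZ+Ct^{-1-\delta}$ with $Z(s)=0$. That solution is nonnegative and has mass $O(s^{-\delta})$. Integrating over $O$ gives

$$s^{C_1}p(t)\ge\int Q(t,x)\,dx-Cs^{-\delta}.$$

Take $s=t^\eta$ with $0<\eta<1$. Then $e(s)/T(t)\to0$. Integrating over a ball of radius $1/\log t$ about a minimizer of $f(U)$ in $O$ shows that $\int Q\ge C^{-1}(\log t)^{-n}$. Thus $p(t)\ge t^{-C_1\eta-o(1)}$. For small $\eta$ this contradicts $p(t)\le t^{-\alpha}$. $\square$

### 5.2 Comparison with Standard Annealing

Standard annealing is the case $f(u)=u$. By (8) and (9), it has $\alpha_{\rm opt}=M/c_*$, and the schedule $c/\log(t+2)$ with $c>c_*$ has exponent $M/c$.

**Theorem 5.1** *Consider a repulsive network of positive strength whose auxiliary processes do not interact with each other. This includes the scheme of [7]. For any number of auxiliary processes, and any temperatures and time scales,*

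$$\alpha_{\rm opt}<M/c_* .$$

*Moreover, the schedule $T_N=c/\log(t+2)$ has $\alpha(T_N)<M/c$ for every $c>c_*$.*

*Proof* Here $f(u)=u+\sum_iA_ie^{-u/T_i}$, where the $A_i\ge0$ are not all zero. So $f$ is strictly convex and $f'<1$. If $\Gamma(f)=0$, then $\alpha_{\rm opt}=0$ by Lemma 5.2. Otherwise $f$ attains its minimum in $[0,M)$. Then $f'(M)>0$ and

$$\Gamma(f)=f(M)-\min f\le Mf'(M)<M.$$

The first inequality in (9), with $d=c$, proves the second claim. For the first claim, choose $l$ with $z_l-y_l=c_*$. By (9) and convexity, $d\ge c_*f'(y_l)$ for every schedule with positive exponent. Since $y_l>M$,

$$\alpha_{\rm opt}\le\frac M{c_*}\cdot\frac{f'(M)}{f'(y_l)}<\frac M{c_*}.\qquad\square$$

Proposition 5.1 of [7] asserts a speed-up by comparing upper bounds on the time needed to approach equilibrium. Those bounds reflect the lowering of the barriers. However, repulsion lowers the gap by a larger proportion, and the failure probability depends on the ratio of the two.

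### 5.3 The Best Exponent at a Given Strength

For $u\ge0$ define

$$R(u):=\max\big(\{u\}\cup\{z_l:y_l\le u\}\big),$$

and let $R^i$ be the $i$th iterate of $R$. Each strict increase lands on a new $z_l$, so $R^{m+1}=R^m$. For $G,d>0$ set

$$F_{G,d}(u):=\max\Big\{G\,\mathbf 1_{\{u\ge M\}},\ \max_{0\le i\le m}\big(R^i(u)-id\big)\Big\}.$$

This profile fills the wells until none is deeper than $d$, and raises the failure region to level $G$.

**Theorem 5.2** *Let $K>0$. The supremum of $\alpha_{\rm opt}$ over all repulsive networks of strength at most $K$, with any number of processes, equals*

$$\alpha^*(K):=\sup\Big\{\frac Gd:\ G,d>0,\ \int\big(F_{G,d}(U)-U\big)\,dx\le K\Big\}.$$

*The supremum is unchanged if we require that $X_2,\dots,X_{N-1}$ be repelled by $X_1$ only. It is finite if and only if*

$$K<K_c:=\int\big(R^m(U)-U\big)\,dx.$$

*Proof* We begin with the upper bound. Let $\alpha$ and $d$ be as in Lemma 5.2. If $R(u)>u$, then $R(u)=z_l$ for some $l$ with $y_l\le u<z_l$. So (9) gives $f(u)\ge f(R(u))-d$ for all $u$. Iterating and using $f(u)\ge u$, we get $f(u)\ge R^i(u)-id$. Since $\min f\ge0$, we also have $f\ge\alpha d$ on $[M,\max U]$. Thus $f\ge F_{\alpha d,d}$, and Lemma 5.1 gives $\alpha\le\alpha^*(K)$.

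For the converse, we first show that two layers can approximate any nonnegative continuous profile. Give $X_1$ temperature $1$, so that $V_1^\infty=e^{-U}/Z_1$ with $Z_1=\int e^{-U}$. A process with temperature $\tau$ and coupling $Z_1e^v$ to $X_1$ has limiting potential $U+e^{v-U}$. Its limiting density is a positive multiple of $\phi_\tau(U-v)$, where $\phi_\tau$ is the probability density on $\mathbb R$ given by

$$\phi_\tau(s)\propto\exp\big(-(s+e^{-s})/\tau\big).$$

As $\tau\downarrow0$, $\phi_\tau$ concentrates at $0$. So $g*\phi_\tau\to g$ uniformly for every nonnegative $g\in C_c(\mathbb R)$. The Riemann sums for $g*\phi_\tau$ are nonnegative combinations of translates of $\phi_\tau$, and they converge uniformly. Hence every continuous $\tilde f$ with $\tilde f(u)\ge u$ is a uniform limit, on $[0,\max U]$, of profiles $f$ of two-layer networks.

Now let $(G,d)$ satisfy the constraint, and put $F=F_{G,d}$. This function is nondecreasing and right-continuous, with $F(0)=0$ and $F(M)\ge G$. Since $M<y_l<z_l\le R(y_l)$, it also satisfies $F(z_l)-F(y_l)\le d$. For $\theta\in(0,1)$ and $\eta>0$ define

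$$\tilde f(u)=(1-\theta)u+\frac\theta\eta\int_u^{u+\eta}F(s)\,ds .$$

Then $\tilde f$ is continuous and nondecreasing, and $\tilde f(u)\ge u$. As $\eta\downarrow0$, dominated convergence and Lemma 4.1(ii) give

$$\int(\tilde f(U)-U)\le\theta K+o(1),\qquad\Gamma(\tilde f)\ge\theta G-o(1),\qquad D(\tilde f(U))\le\theta d+(1-\theta)c_*+o(1).$$

All three quantities are continuous under uniform approximation. By (8), the supremum of $\alpha_{\rm opt}$ over two-layer networks of strength at most $K$ is at least $\theta G/(\theta d+(1-\theta)c_*)$. Letting $\theta\uparrow1$ gives $G/d$.

Finally, if $K\ge K_c$, then $(M,d)$ satisfies the constraint for every $d>0$, so $\alpha^*(K)=\infty$. If $K<K_c$, the constraint keeps $d$ away from zero, because $F_{G,d}\ge R^m-md$. It also forces $G\le\max U+K/|\{U\ge M\}|$. Hence $\alpha^*(K)<\infty$. $\square$

## 6 Illustration

The experiments in [7] use dimensions $3$ and $5$ and up to five threads. Table 1 lists the optimal power of $\log t$ given by Theorems 3.1 and 4.1 for these values. By comparison, $N$ independent annealing processes with schedule $c/\log(t+2)$, $c>c_*$, all fail at time $t$ with probability $t^{-NM/c+o(1)}$. This corresponds to power $1$ for every $N$.

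**Table 1** Optimal power of $\log t$ in $\log(1/p(t))$, as $t\to\infty$ with $N$ fixed

| Processes $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $n=3$ | 1 | 2.5 | 6.25 | 15.625 | 39.0625 |
| $n=5$ | 1 | 3.5 | 12.25 | 42.875 | 150.0625 |

For an objective with two wells, the threshold of Theorem 5.2 is

$$K_c=\int_{\{y_1\le U\le z_1\}}(z_1-U)\,dx .$$

The integral includes points of the global basin, because the limiting densities cannot distinguish between points with the same objective value. Below this strength, no number of repelling processes gives more than a fixed power of $t$. A single attracting annealing process, with any coupling $k>0$, gives faster decay than every power.

## 7 Conclusions

We have measured what can be gained by coupling annealing diffusions on the torus through their densities. For acyclic networks with at most logarithmic cooling in dimension $n\ge3$, each additional process multiplies the best attainable power of $\log t$ by exactly $1+n/2$, and an attractive chain attains it. Under nonincreasing schedules, repulsion from independent constant-temperature processes lowers the convergence exponent. Two layers of repelling processes come arbitrarily close to the best exponent of any repulsive network of the same strength.

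Some questions remain. For $n=2$ our bounds on $\log(1/p(t))$ differ by a factor $\log\log t$, and for $n=1$ we have not shown that the chain is optimal. Networks with feedback, and cooling faster than logarithmic, are not covered by the matching bounds. Finally, as in [7], the densities are treated as known. It would be useful to determine how many particles are needed to retain the rate of Theorem 4.1 when they must be estimated.
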